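\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}[1]{\mathbf 1(#1)}
\newcommand{\lstr}{\ell^{\mathrm{str}}}
\newcommand{\Lstr}{\mathcal L^{\mathrm{str}}}
\newcommand{\Lnb}{\mathcal L_{\mathrm{neighborhood}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rand}{\mathrm{Rand}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\ld}{\mathrm{Ldim}}
\newcommand{\Pos}{\mathsf{Pos}}
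\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}

\title{Strategic Classification without the Manipulation Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification, agents change their features in order to be accepted, and a manipulation graph describes the changes available to them. Cohen, Mansour, Moran and Shao showed that learnable classes remain learnable when this graph has degree at most $k$ and is known, or belongs to a known finite class.

We show that nothing beyond the degree bound needs to be known. Every PAC learnable class is strategically PAC learnable, and every online learnable class is strategically online learnable, in both the realizable and the agnostic case. This holds even if each agent has her own manipulation set, ties are broken arbitrarily, and only manipulated features are observed.

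We also determine the cost of not knowing the graph. For classes of dimension $d$, the optimal realizable mistake bound is $\Theta(\min\{T,\sqrt{kdT\log(T/d)}\})$, and the optimal realizable sample complexity is $\widetilde\Theta(kd/\eps^2)$. Agnostic learning is exponentially harder. If the best hypothesis has loss $\Delta$, then loss of about $\sqrt{k\Delta}$ is attainable from polynomially many agents. Doing better takes exponentially many in $d$, and reaching $\Delta+\eps$ takes $(k/\eps)^{\Theta(d)}$. An exponential gap appears already for halfspaces with $k=2$.

Finally, for a known finite graph class we replace the approximation factor $O(k)$ of Cohen et al.\ by a constant, which answers a question of theirs.
\end{abstract}

\section{Introduction}

People who are classified adapt to the classifier \citep{bruckner,hardt}. A loan applicant may move debt between accounts, and a student may retake a test, without becoming any more qualified. A standard way to model this is a \emph{manipulation graph} \citep{zhang}, which has an arc from $x$ to $x'$ when an agent with features $x$ is able to present $x'$.

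\citet{cohen} asked whether every learnable class is also learnable against such agents. They showed that a bound $k$ on the out-degree is needed. Under this bound they gave a positive answer when the learner knows the graph, or knows a finite class $\cG$ that contains it. In the second case their bounds grow with $\log|\cG|$.

This knowledge is hard to come by. A lender may believe that each applicant has only a few tricks available, and still be unable to list the tricks. The graphs of degree $k$ form a class whose log-cardinality is at least the size of the feature space, so the existing bounds do not help this lender. We therefore ask:
\begin{center}
\textbf{Does learnability imply strategic learnability when the graph is entirely unknown?}
\end{center}
Earlier results point towards a negative answer. \citet{cohen} prove two lower bounds that grow with $|\cG|$, and \citet{shao} prove lower bounds linear in the number of hypotheses when manipulations are unknown. We show that the answer is nevertheless positive. A learner can find a good classifier without ever learning the graph.

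\subsection{Results Overview}

Our upper bounds use only the manipulated features and the labels. Our lower bounds hold even when the learner sees the original features before it chooses a classifier. Table~\ref{tb} lists the bounds.

\paragraph{Realizable Learning}
For Littlestone dimension $d$, we give a randomized learner that makes $O(\sqrt{kdT\log(T/d)})$ mistakes over $T\ge kd$ rounds. Whenever this is below $T$, it is optimal up to a constant factor, including the logarithm (Theorems~\ref{thm:online} and~\ref{thm:online-lb}). For VC dimension $d$, the sample complexity is $kd\log(k/\eps)/\eps^2$ up to a factor $O(\log^3k)$ (Theorems~\ref{thm:pac} and~\ref{thm:pac-lb}). In particular, it is quadratic in $1/\eps$ although there is no noise.

\paragraph{Agnostic Learning}
Let $\Delta_\cH$ be the loss of the best hypothesis. The same algorithms reach loss $\widetilde O(\sqrt{k\Delta_\cH})+\eps$. This is a threshold: going below a constant multiple of $\sqrt{k\Delta_\cH}$ takes a number of agents exponential in $d$ (Theorem~\ref{thm:pac-lb}). With exponentially many agents one can reach $\Delta_\cH+\eps$, and every Littlestone class admits sublinear regret (Theorem~\ref{thm:agnostic}). The optimal regret is $T^{1-\Theta(1/d)}$. With a known graph, the realizable and agnostic sample complexities differ by a factor of about $1/\eps$. With an unknown graph they differ exponentially, even for halfspaces (Theorem~\ref{thm:half}).

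\paragraph{Finite Graph Classes}
Suppose that the best graph in $\cG$ has the wrong neighborhood on a $\Delta_\cG$ fraction of the agents. \citet{cohen} obtain loss $\Delta_\cH+6k\Delta_\cG+\eps$ and ask whether the multiplicative factor can be eliminated. We obtain $\Delta_\cH+8\Delta_\cG+\eps$ from fewer agents (Theorem~\ref{thm:class}). They also ask about agnostic online learning when no graph in $\cG$ is correct. Theorem~\ref{thm:agnostic} gives sublinear regret in that case, since it does not use $\cG$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lccc}
\toprule
 & Known graph (earlier work) & Unknown graph, upper bound & Unknown graph, lower bound\\
\midrule
PAC, realizable & $\widetilde O(d/\eps)$ & $O\big(kd\log(k/\eps)\log^3(k)/\eps^2\big)$ & $\Omega\big(kd\log(k/\eps)/\eps^2\big)$\\
PAC, agnostic & $\widetilde O(d/\eps^2)$ & $(Ck/\eps)^d/\eps^2$ & $(ck/\eps)^d/\eps$\\
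Online, realizable & $\widetilde O(\min\{kd,\sqrt{dT}\})$ & $O\big(\sqrt{kdT\log(T/d)}\big)$ & $\Omega\big(\sqrt{kdT\log(T/d)}\big)$\\
Online, agnostic & $O(\sqrt{T\log|\cH|})$ & $\widetilde O\big(k^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\big)$ & $\Omega\big((kT)^{\frac d{d+1}}\big)$\\
\bottomrule
\end{tabular}}
\caption{Sample complexity (at constant confidence) and regret. Here $d$ is the VC dimension in the PAC rows and the Littlestone dimension in the online rows, and $c,C$ are absolute constants. The lower bounds are for a worst-case class with $d\ge16$ and $k\ge2$. Online bounds are capped at $T$. The known-graph bounds are due to \citet{cohen} and \citet{hutton}.}
\label{tb}
\end{table}

\subsection{Related work}

Online learning with a known graph was studied by \citet{ahmadi23}, \citet{cohen}, \citet{ahmadi24} and \citet{hutton}. \citet{filmus} replace the degree bound by definability of the known neighborhoods. Unknown graphs were considered by \citet{lechner}, with a different loss, and by \citet{cohen} and \citet{ahmadi24}. All three assume a restricted class of candidate graphs.

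The earlier lower bounds do not conflict with our results. In the PAC lower bound of \citet{cohen}, the graph is completed after the learner has produced its output, and their online lower bound concerns deterministic learners. \citet{shao} introduced the model of unknown personalized manipulations that we use. Their lower bounds limit neither the size of the manipulation sets nor the time horizon.

We use several known ideas. The weight updates are those of Winnow \citep{littlestone}, and the experts are those of \citet{bendavid}. Isolating a point by a random set goes back to \citet{vv}. The closest algorithm is the deterministic apple tasting learner of \citet{chase}, which also thresholds unnormalized exponential weights and has a mistake bound of the same shape as Theorem~\ref{thm:online}. In their problem the instance is visible and the label may be hidden, whereas here the relevant instances are hidden. Theorem~\ref{thm:agnostic} learns through a cover, as in \citet{benedek}. Theorem~\ref{thm:class} uses the minimum distance method of \citet{yatracos}, which \citet{cohenpr} applied to precision and recall losses. Our lower bounds are in the spirit of statistical query bounds \citep{kearns} and of the hide-and-seek problems of \citet{shamir}. Passing from parities to halfspaces is a familiar step in agnostic learning \citep{kkms}.

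\section{Model}

\subsection{Strategic Classification}

The feature space $\cX$ is countable, and no bound depends on its size. We identify a hypothesis $h:\cX\to\{0,1\}$ with the set of points that it accepts. We fix a class $\cH$ of dimension $d\ge1$ and a degree bound $k\ge1$, and we write $K=k+1$.

\begin{definition}[Agent]
An agent is a triple $z=(x,N,y)$. It consists of an original feature vector $x$, a manipulation set $N\subseteq\cX$ with $x\in N$ and $|N|\le K$, and a label $y\in\{0,1\}$. When $h$ is implemented, she presents $v=x$ if $x\in h$ or $N\cap h=\emptyset$. Otherwise she presents some $v\in N\cap h$.
\end{definition}

\begin{definition}[Strategic loss]
The loss of $h$ on $z$ is $\lstr(h,z)=\1{h(v)\ne y}$. Since $h(v)=1$ exactly when $N\cap h\neq\emptyset$, the loss does not depend on how ties are broken.
\end{definition}

A manipulation graph $G^\star$ of out-degree at most $k$ is the special case in which $N$ is always the closed out-neighborhood $N_{G^\star}[x]$. In general, two agents with the same features may have different sets.

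\subsection{Learning with Strategic Agents}

In each round $t=1,\dots,T$, an agent $z_t=(x_t,N_t,y_t)$ arrives and the learner implements a hypothesis $h_t\subseteq\cX$. This hypothesis may be random and need not lie in $\cH$. The agent sees $h_t$ and presents $v_t$. The learner then observes $(v_t,y_t)$.

\paragraph{PAC Learning}
The agents are drawn independently from a distribution $\cD$. Each is drawn together with her own tie-breaking rule, which selects a point from every nonempty subset of $N$. This covers uniformly random tie-breaking. After $T$ rounds the learner outputs a hypothesis $\hat h$. We write $\Lstr(h)=\E_{z\sim\cD}[\lstr(h,z)]$ and $\Delta_\cH=\inf_{h\in\cH}\Lstr(h)$. The distribution is \emph{realizable} if some $h\in\cH$ has loss zero.

\paragraph{Online Learning}
An adversary chooses $z_t$ knowing all earlier rounds, but not the learner's coins for round $t$. It breaks ties after seeing $h_t$. Let
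\[
M=\sum_{t=1}^T\lstr(h_t,z_t),\qquad \OPT=\min_{h\in\cH}\sum_{t=1}^T\lstr(h,z_t).
\]
The Stackelberg regret is $\E[M-\OPT]$. The sequence is \emph{realizable} if $\OPT=0$.

\subsection{Uncertainties about Manipulation Structure and Features}

In the upper bounds, the learner knows $\cH$, $k$ and $T$, and observes nothing except the pairs $(v_t,y_t)$. The one exception is Theorem~\ref{thm:class}, which concerns graph classes.

The lower bounds hold in a setting that is easier for the learner. All manipulation sets come from one graph that is fixed in advance, each agent breaks ties by a fixed order of preference, and the learner sees $x_t$ before choosing $h_t$.

The notation $\widetilde O$ hides logarithmic factors in $k,d,T,1/\eps$ and $1/\delta$.

\section{Highlights of the Main Results}

\subsection{Online Learning}\label{sec:online}

The two kinds of mistakes give different information. A false positive shows a point that the target rejects. A false negative shows only that the target accepts some point of $N_t$, and the learner has no list of candidates for it. We make the agent show this point by accepting a sparse random set. Let $\Rand(p)$ denote a random subset of $\cX$ that contains each point independently with probability $p$.

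\begin{lemma}\label{lem:iso}
Let $|N|\le K'$, let $p\le 1/(2K')$, and let $R\sim\Rand(p)$. Then $\Pr(R\cap N=\{u\})\ge p/2$ for every $u\in N$.
\end{lemma}
\begin{proof}
The probability equals $p(1-p)^{|N|-1}\ge p(1-K'p)$.
\end{proof}

An agent who can reach exactly one accepted point has to present it, however she breaks ties. Still, most points found in this way may be rejected by the target, and the learner cannot tell which ones. So we never treat them as positive examples. We use them only to raise weights, as follows.

\begin{definition}[Winnow updates]
There are $n$ experts. Each holds a hypothesis, which may change over time, and a weight, which starts at $1/n$. The \emph{core} $C$ is the set of points $u$ such that the experts accepting $u$ have total weight at least $1$. A \emph{promotion} at a point $u\notin C$ doubles the weights of the experts that accept $u$. A \emph{demotion} at a point $u\in C$ halves these weights.
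\end{definition}

\begin{lemma}\label{lem:winnow}
Every sequence of promotions and demotions has the following properties.
\begin{enumerate}
\item[(i)] The number of demotions is at most $2$ plus twice the number of promotions.
\item[(ii)] Let $h\subseteq\cX$. Suppose that some expert disagrees with $h$ on the updated point in at most $b$ of the updates. Then
\[
\#\{\text{promotions at points of }h\}\le\#\{\text{demotions at points of }h\}+b+\log_2(2n).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The total weight starts at $1$ and stays positive. A promotion adds less than $1$ to it, and a demotion removes at least $1/2$. This gives (i). A weight is doubled only when it is below $1$, so it never exceeds $2$. Hence each weight is doubled at most $\log_2(2n)$ more times than it is halved. Replacing the expert by $h$ changes this difference by at most $b$, which gives (ii).
\end{proof}

By (i), a useless promotion costs only two later demotions. Our online learner uses the $n\le(eT/d)^d$ experts $\Exp(I)$, with $I\subseteq[T]$ and $|I|\le d$, that are recalled in Appendix~\ref{app:background}. They read the stream $v_1,v_2,\dots$. Let $F_t$ be the number of false negatives in the first $t$ rounds.
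\begin{itemize}
\item \underline{Prediction:} Let $C_t$ be the current core and let $p_t=\frac{1+F_{t-1}}{2KT}$. Draw $R_t\sim\Rand(p_t)$ and implement $h_t=C_t\cup R_t$.
\item \underline{Update:} If $y_t=1$ and $v_t\in R_t\setminus C_t$, promote at $v_t$. If $y_t=0$ and $v_t\in C_t$, demote at $v_t$. Then pass $v_t$ to the experts.
\end{itemize}

\begin{theorem}\label{thm:online}
Let $\ld(\cH)=d\le T$. Against every adversary, this learner satisfies
\[
\E[M]\le 8\sqrt{KT\Big(\E[\OPT]+5d\ln\frac{eKT}{d}\Big)}+3 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Consider the realizable case with a fixed density $p$. The random sets affect about $pKT$ rounds, and by Lemma~\ref{lem:winnow}(i) this bounds the false positives. When the core misses a positive agent, a point of the target is promoted with probability at least $p/2$. By Lemma~\ref{lem:winnow}(ii) there are $O(d+\log n)$ such promotions. The total is therefore $O(pKT+(d+\log n)/p)$, and the rule for $p_t$ balances the two terms. The full proof is in Appendix~\ref{app:online}.
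\end{proof}

\subsection{PAC Learning}\label{sec:pac}

A VC class need not have a small family of online experts, so we build experts from a sample. They are then accurate only on the distribution that was sampled, while the points that agents present change with the implemented hypothesis. To handle this we work in stages, and keep the distribution fixed within each stage. Each stage halves the number of accepted points that a negative agent can reach.

The parameters are an integer $m\ge d$ and a density $p\le1/(2K)$. Let $J=\lceil\log_2K\rceil+1$, $K_j=2^{J-j}$ and $S_1=\cX$. In stage $j=1,\dots,J$, a \emph{probe} uses one fresh agent and a fair coin.
\begin{itemize}
\item On heads, implement $R\sim\Rand(p)$. Record $(v,1)$ if $y=1$ and $v\in R$.
\item On tails, implement $S_j\cap R$ with $R\sim\Rand(1/(2K_j))$. Record $(v,0)$ if $y=0$ and $v\in S_j\cap R$.
\end{itemize}
The stage has three steps.
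\begin{itemize}
\item \underline{Experts:} Make $m$ probes. For each labeling of the recorded points by $\cH$, take one hypothesis of $\cH$ with that labeling as an expert.
\item \underline{Update:} Make $m$ more probes, starting from fresh weights. Promote at each record $(v,1)$ with $v$ outside the current core. Demote at each record $(v,0)$ with $v$ inside it.
\item \underline{Output:} Let $C^{(j)}$ be the core just before a uniformly random one of these last $m$ probes. Set $S_{j+1}=S_j\cap C^{(j)}$.
\end{itemize}
The procedure returns $S_{J+1}$. In Appendix~\ref{app:pac} we choose its parameters and prove the following.

\begin{theorem}\label{thm:pac}
Let $\vcd(\cH)=d$ and $\eps,\delta\in(0,1/2)$. There is a learner that uses $\widetilde O(kd/\eps^2)$ agents and, with probability at least $1-\delta$, outputs $\hat h$ with
\[
\Lstr(\hat h)\le O\big(\sqrt{k\Delta_\cH}\,\log K\big)+\eps .
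\]
In the realizable case, $O\big(kd\log(K/\eps)\log^3(K)/\eps^2\big)$ agents suffice for $\Lstr(\hat h)\le\eps$ with probability $2/3$.
\end{theorem}

\subsection{Agnostic Learning}

Theorems~\ref{thm:online} and~\ref{thm:pac} lose a square root against the best hypothesis. To avoid this loss, we sample reachable points by Lemma~\ref{lem:iso}, build a finite cover of $\cH$ from them, and treat its members as the arms of a bandit problem. The details are in Appendix~\ref{app:agnostic}.

\begin{theorem}\label{thm:agnostic}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\vcd(\cH)=d$ and $\eps,\delta\in(0,1/2)$, then $(Ck/\eps)^d\log(1/\delta)/\eps^2$ agents suffice for $\Lstr(\hat h)\le\Delta_\cH+\eps$ with probability $1-\delta$.
\item[(b)] If $\ld(\cH)=d$, then some learner has regret at most $C\,k^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}\log(KT)$ against every adversary.
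\end{enumerate}
\end{theorem}

Agents with $N=\{x\}$ are ordinary examples, so finiteness of the dimension is also necessary. This answers our main question.

\begin{corollary}
Fix $k\ge1$. With unknown manipulation sets, $\cH$ is strategically PAC learnable if and only if $\vcd(\cH)<\infty$. It admits sublinear Stackelberg regret if and only if $\ld(\cH)<\infty$. Both statements hold in the realizable case and in the agnostic case.
\end{corollary}

\subsection{Lower Bounds}

Trying every member of a cover looks wasteful, but it is close to optimal. One class, made of affine hyperplanes over finite fields, nearly matches all of the bounds above.

\begin{theorem}\label{thm:pac-lb}
There is an absolute constant $c>0$ and, for each $d\ge16$, a class $\cH_d$ with $\vcd(\cH_d)=\ld(\cH_d)=d$ that has the following property. Let $k\ge2$, $0<\eps\le c$ and $0<\eta\le1/(64k)$, and consider any learner that uses $T$ agents. In each case below, there are a graph of out-degree at most $k$ and a distribution for which the conclusion holds with probability at least $2/3$.
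\begin{enumerate}
\item[(a)] If $T\le c\,kd\ln(k/\eps)/\eps^2$, then the distribution is realizable and $\Lstr(\hat h)>\eps$.
\item[(b)] If $T\le\big(\frac k{2\eta}\big)^{(d-3)/4}$, then $\Delta_{\cH_d}\le\eta$ and $\Lstr(\hat h)\ge\sqrt{k\eta}/40$.
\item[(c)] If $T\le(ck/\eps)^d/\eps$, then $\Lstr(\hat h)>\Delta_{\cH_d}+\eps$.
\end{enumerate}
\end{theorem}

By (b), polynomially many agents cannot guarantee loss $f(k)\Delta_\cH+\eps$ for any function $f$.

\begin{proof}[Proof sketch]
The target is a hidden hyperplane $A\subset\F_q^d$, together with a point $x^+$ that all hypotheses accept. A positive agent can reach $k-1$ uniform points. If none of them lies in $A$, she can also reach $x^+$, as her last choice. The points of a negative agent lie all inside $A$ with probability $1/q$, and otherwise all outside $A$.

Thus each single point is uniform, and $A$ affects only the correlations within a manipulation set. The learner sees one point of each set. Its observation depends on $A$ only through the correlation between $A$ and the implemented hypothesis, which is typically exponentially small. This gives (b), and a variant gives (c).

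The target errs only on the rare negative agents inside $A$. A realizable run is therefore a noisy run, conditioned on none of these agents arriving. This event has probability about $e^{-Tk/q^2}$, and success in the noisy run has probability $q^{-\Omega(d)}$. So a realizable learner needs $T\gtrsim dq^2\log(q)/k$, which is (a) for $q\approx k/\eps$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

The same appendix proves the next two theorems.

\begin{theorem}\label{thm:online-lb}
Let $d\ge16$ and $k\ge2$. In each case below, there is a random sequence of agents, drawn in advance and consistent with a graph of out-degree at most $k$, on which every learner for $\cH_d$ obeys the stated bound.
\begin{enumerate}
\item[(a)] If $T\ge kd$, the sequence is realizable and $\E[M]=\Omega\big(\min\{T,\sqrt{kdT\log(T/d)}\}\big)$.
\item[(b)] If $0<\eta\le1/(64k)$ and $T\le\big(\frac k{2\eta}\big)^{(d-3)/4}$, then $\E[\OPT]\le\eta T$ and $\E[M]=\Omega(\sqrt{k\eta}\,T)$.
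\item[(c)] For every $T$, the regret is $\Omega\big(\min\{T,(kT)^{d/(d+1)}\}\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:half}
Let $d\ge16$ and $k=2$, and let $\cH$ be the class of halfspaces on $\cX=\mathbb Z^{d+1}$. Any learner that guarantees $\Lstr(\hat h)\le\Delta_\cH+\frac1{40d}$ with probability $1/2$ needs more than $2^{d-2}$ agents.
\end{theorem}

In comparison, $\widetilde O(d^3)$ agents give this accuracy if the graph is known, or if the distribution is realizable.

\subsection{PAC Learning with a Finite Graph Class}

A class of candidate graphs avoids the exponential cost, as long as one candidate is nearly correct. Following \citet{cohen}, let $\Lnb(G)=\Pr(N_G[x]\ne N)$ and $\Delta_\cG=\min_{G\in\cG}\Lnb(G)$. Their proxy for this loss counts wrong arcs, and so it can be off by a factor of $k$. We compare graphs in pairs and test a single arc on which they differ. The proof is in Appendix~\ref{app:class}.

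\begin{theorem}\label{thm:class}
Let $\vcd(\cH)=d$, let $\cG$ be a finite class of graphs of out-degree at most $k$, and let $\eps,\delta\in(0,1/2)$. Suppose that $x_t$ is revealed at the end of round $t$. From $O\big((k\log(|\cG|/\delta)+d\log(Kd))/\eps^2\big)$ agents one can find $\hat G\in\cG$ and $\hat h\in\cH$ such that, with probability at least $1-\delta$,
\[
\Lnb(\hat G)\le4\Delta_\cG+\eps\qquad\text{and}\qquad\Lstr(\hat h)\le\Delta_\cH+8\Delta_\cG+\eps .
\]
\end{theorem}

\section{Discussion}

Under a degree bound, knowledge of the manipulation graph does not affect which classes are learnable. It saves a polynomial factor in the realizable sample complexity and an exponential factor in the agnostic one.

Two quantitative gaps remain. One is the factor $\log^3k$ in the realizable sample complexity. The other is the factor $2^{O(d)}/\eps$ in the agnostic sample complexity, together with the corresponding gap in the exponent of the regret. Our lower bounds use agents with an order of preference, and the rates may be better under uniformly random tie-breaking. We have not addressed running time. Finally, it would be interesting to characterize the classes that can be learned agnostically from polynomially many agents.

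\begin{thebibliography}{99}
\small
\bibitem[Ahmadi et~al.(2023)]{ahmadi23} S.~Ahmadi, A.~Blum, and K.~Yang. Fundamental bounds on online strategic classification. \emph{EC}, 2023.
\bibitem[Ahmadi et~al.(2024)]{ahmadi24} S.~Ahmadi, K.~Yang, and H.~Zhang. Strategic Littlestone dimension: Improved bounds on online strategic classification. \emph{NeurIPS}, 2024.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Ben-David et~al.(2009)]{bendavid} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Benedek and Itai(1991)]{benedek} G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.}, 1991.
\bibitem[Blumer et~al.(1989)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
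\bibitem[Br\"uckner and Scheffer(2011)]{bruckner} M.~Br\"uckner and T.~Scheffer. Stackelberg games for adversarial prediction problems. \emph{KDD}, 2011.
\bibitem[Bubeck and Cesa-Bianchi(2012)]{bubeck} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem[Chase and Mehalel(2024)]{chase} Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
\bibitem[Cohen et~al.(2024a)]{cohen} L.~Cohen, Y.~Mansour, S.~Moran, and H.~Shao. Learnability gaps of strategic classification. \emph{COLT}, 2024. arXiv:2402.19303.
\bibitem[Cohen et~al.(2024b)]{cohenpr} L.~Cohen, Y.~Mansour, S.~Moran, and H.~Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.
\bibitem[Even-Dar et~al.(2006)]{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
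\bibitem[Filmus et~al.(2026)]{filmus} Y.~Filmus, S.~Moran, E.~Nesterova, N.~Rosenfeld, and A.~Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem[Haussler(1995)]{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem[Hutton et~al.(2026)]{hutton} C.~Hutton, A.~Melrod, and H.~Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
\bibitem[Kalai et~al.(2008)]{kkms} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
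\bibitem[Lechner et~al.(2023)]{lechner} T.~Lechner, R.~Urner, and S.~Ben-David. Strategic classification with unknown user manipulations. \emph{ICML}, 2023.
\bibitem[Littlestone(1988)]{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem[Shamir(2014)]{shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem[Shao et~al.(2023)]{shao} H.~Shao, A.~Blum, and O.~Montasser. Strategic classification under unknown personalized manipulation. \emph{NeurIPS}, 2023.
\bibitem[Valiant and Vazirani(1986)]{vv} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem[Vapnik and Chervonenkis(1974)]{vc} V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.
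\bibitem[Yatracos(1985)]{yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\bibitem[Zhang and Conitzer(2021)]{zhang} H.~Zhang and V.~Conitzer. Incentive-aware PAC learning. \emph{AAAI}, 2021.
\end{thebibliography}

\appendix

\section{Learning Complexity: Background}\label{app:background}

We use the following published results.

\paragraph{VC classes}
Let $\vcd(\cH)=d$, $m\ge d$ and $\alpha,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(V1)] The class $\cH$ has at most $(em/d)^d$ labelings of any $m$ points. For fixed $h^\star\in\cH$, any member of $\cH$ chosen to agree with $h^\star$ on $m$ i.i.d.\ points disagrees with it on a fresh point with probability $O(d\log(em/d)/m)$ \citep{blumer}.
\item[(V2)] Given $O((d\log(1/\alpha)+\log(1/\delta))/\alpha)$ i.i.d.\ points, with probability $1-\delta$ every set in $\cH$ of empirical measure at most $\alpha$ has true measure at most $2\alpha$ \citep{vc,blumer}.
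\item[(V3)] Under any empirical measure, $\cH$ has a subset of size at most $e(d+1)(2e/\alpha)^d$ that is an $\alpha$-cover for the measure of the symmetric difference \citep{haussler}.
\end{enumerate}

\paragraph{Bandits}
Consider $n\ge2$ arms with losses in $[0,1]$. For i.i.d.\ losses, Median Elimination finds an $\eps$-optimal arm with probability $1-\delta$ from $O(n\log(1/\delta)/\eps^2)$ pulls \citep{evendar}. Against an adaptive adversary, Exp3.P has expected regret $O(\sqrt{Tn\ln n})$ with respect to the best arm in hindsight \citep{auer,bubeck}.

\paragraph{Experts for Littlestone classes}
Let $\ld(\cH)=d$. The Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on any sequence labeled by a member of $\cH$ \citep{littlestone}. We let it output $\emptyset$ on other sequences. Following \citet{bendavid}, for a set $I$ of positions we define an expert $\Exp(I)$ that reads a stream of unlabeled points. It holds the current hypothesis of its own copy of SOA. At a position in $I$, it gives the point the label opposite to that hypothesis and feeds this example to SOA. At any other position, it labels the point by that hypothesis and does not update.

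Given $h\in\cH$ and a stream, build $I$ by including each position at which the current hypothesis disagrees with $h$. Then SOA is fed only examples that are labeled by $h$ and on which it errs, so $|I|\le d$. We say that this expert \emph{tracks} $h$. Its labels agree with $h$ on the whole stream. For streams of length at most $m$, where $m\ge d$, there are at most $(em/d)^d$ experts with $|I|\le d$.

\section{Online Learning}\label{app:online}

Write $\Lambda=d\ln(eKT/d)$, where $d=\ld(\cH)\le T$. Note that $\Lambda\ge d$. The best hypothesis in hindsight may depend on the learner's coins, so we first prove a martingale bound that is uniform over $\cH$. Let $\mathcal F_t$ consist of the first $t-1$ rounds and the agent $z_t$.

\begin{lemma}\label{lem:uniform}
For each $h\in\cH$, let $a_t(h)\in[0,1]$ be determined by $\mathcal F_t$, and let $Y_t(h)\in\{0,1\}$ be determined by the end of round $t$. Suppose that both depend on $h$ only through its restriction to $N_1\cup\dots\cup N_t$, and that $\Pr(Y_t(h)=1\mid\mathcal F_t)\ge a_t(h)$. Then every random $h^\star\in\cH$ satisfies
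\[
\E\sum_t a_t(h^\star)\le2\Lambda+2\,\E\sum_tY_t(h^\star).
\]
\end{lemma}
\begin{proof}
For the analysis only, list the points of $N_1,N_2,\dots$ as one stream of length at most $KT$. Run on it all experts $\Exp(I)$ with $I\subseteq[KT]$ and $|I|\le d$. There are at most $e^\Lambda$ of them. If the labels that $\Exp(I)$ gives to $N_1,\dots,N_t$ agree with some $h\in\cH$, set $(a^I_t,Y^I_t)=(a_t(h),Y_t(h))$. Otherwise set both to zero. These labels are determined by $\mathcal F_t$, so
\[
\E\big[e^{-Y^I_t}\mid\mathcal F_t\big]\le1-(1-1/e)a^I_t\le e^{-a^I_t/2}.
\]
Hence $W_I=\sum_t(a^I_t/2-Y^I_t)$ satisfies $\E e^{W_I}\le1$. By Jensen's inequality, $\E\max_IW_I\le\ln\sum_I\E e^{W_I}\le\Lambda$. The expert that tracks $h^\star$ has $W_I=\sum_t(a_t(h^\star)/2-Y_t(h^\star))$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $F=F_T$. Since $F_{t-1}\le T-1$, we always have $p_t\le1/(2K)$.

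\emph{False positives.} Let $Z$ count the rounds with $v_t\in R_t\setminus C_t$. These rounds include all promotions. Every false positive is either a demotion or one of these rounds that is not a promotion. By Lemma~\ref{lem:winnow}(i), there are at most $2+2Z$ false positives. A round counted by $Z$ has $R_t\cap N_t\ne\emptyset$, so $\E Z\le\E\sum_tKp_t\le(1+\E F)/2$. Therefore
\begin{equation}\label{eq:MF}
\E M\le2\,\E F+3 .
\end{equation}

\emph{False negatives.} Define
\begin{align*}
a_t(h)&=\tfrac{p_t}2\cdot\1{y_t=1,\ N_t\cap C_t=\emptyset,\ N_t\cap h\ne\emptyset},\\
Y_t(h)&=\1{\text{round $t$ is a promotion and }v_t\in h}.
\end{align*}
Suppose $a_t(h)>0$ and fix $u\in N_t\cap h$. By Lemma~\ref{lem:iso}, $R_t\cap N_t=\{u\}$ with probability at least $p_t/2$. In that case $h_t\cap N_t=\{u\}$, so $v_t=u$ and $Y_t(h)=1$. Thus Lemma~\ref{lem:uniform} applies.

Let $h^\star$ attain $\OPT$, with $\OPT_0$ false positives and $\OPT_1$ false negatives. A demotion at a point of $h^\star$ occurs only in a round where $h^\star$ has a false positive. The expert that tracks $h^\star$ on $v_1,v_2,\dots$ disagrees with it in at most $d$ updates. By Lemma~\ref{lem:winnow}(ii),
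\[
\sum_tY_t(h^\star)\le\OPT_0+d+\log_2(2n)\le\OPT_0+4\Lambda .
\]
In the round of the learner's $j$th false negative, we have $p_t=j/(2KT)$ and $N_t\cap C_t=\emptyset$. In that round either $p_t=2a_t(h^\star)$ or $h^\star$ has a false negative. Summing $p_t$ over these rounds gives
\[
\frac{F^2}{4KT}\le2\sum_ta_t(h^\star)+\OPT_1 .
\]
By Lemma~\ref{lem:uniform}, the right side has expectation at most $20\Lambda+4\,\E[\OPT]$. Hence $\E F\le\sqrt{\E F^2}\le4\sqrt{KT(\E[\OPT]+5\Lambda)}$, and \eqref{eq:MF} completes the proof.
\end{proof}

\section{PAC Learning}\label{app:pac}

\begin{lemma}\label{lem:stages}
There is a number $\Gamma=O(d\log(em/d))$, with $\Gamma\ge1$, such that for every $h^\star\in\cH$ the procedure of Section~\ref{sec:pac} satisfies
\[
\E\,\Lstr(S_{J+1})\le\eta+J\Big(\frac4p\Big(\eta+\frac\Gamma m\Big)+16Kp+\frac{32}m\Big),\qquad\text{where }\eta=\Lstr(h^\star).
\]
\end{lemma}
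\begin{proof}
For each positive agent with $N\cap h^\star\ne\emptyset$, fix a point of $N\cap h^\star$ and call it her \emph{witness}. Define the following probabilities over a fresh agent:
\begin{align*}
\mu_j&=\Pr\big(\text{she has a witness and it lies outside }C^{(j)}\big),\\
\lambda_j&=\Pr\big(y=0,\ |N\cap S_j|\le K_j,\ |N\cap S_j\cap C^{(j)}|>K_j/2\big).
\end{align*}
If $S_{J+1}$ rejects a positive agent, then either $h^\star$ errs on her or some $C^{(j)}$ misses her witness. Every agent has $|N\cap S_1|\le K_1$, and an accepted agent has $|N\cap S_{J+1}|\ge1>K_J/2$. Since $K_{j+1}=K_j/2$, an accepted negative agent is counted by some $\lambda_j$. Therefore
\begin{equation}\label{eq:stages}
\Lstr(S_{J+1})\le\eta+\sum_{j=1}^J(\mu_j+\lambda_j).
\end{equation}

Fix $j$ and condition on the earlier stages. The probes of stage $j$ are then i.i.d. Treat an empty record as a dummy point that all hypotheses reject. One of the $n\le(em/d)^d$ experts agrees with $h^\star$ on the first $m$ probes. By (V1), it disagrees with $h^\star$ on $O(d\log(em/d))$ of the next $m$ probes in expectation. Let $\Gamma$ bound this expectation plus $\log_2(2n)$.

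A demotion at a point of $h^\star$ occurs only on an agent that $h^\star$ misclassifies. By Lemma~\ref{lem:winnow}(ii), the expected number of promotions at points of $h^\star$ is at most $m\eta+\Gamma$. On the other hand, suppose that the probed agent has a witness outside the current core. With probability at least $\frac12\cdot\frac p2$, the coin is heads and $R\cap N$ consists of the witness alone, which causes such a promotion. The agent is independent of the current core, and $C^{(j)}$ is the core at a uniformly random step. Hence
\[
\frac{pm}4\,\E\mu_j\le m\eta+\Gamma .
\]

A promotion requires heads and $R\cap N\ne\emptyset$, so the expected number of promotions is at most $mKp/2$. By Lemma~\ref{lem:winnow}(i), the expected number of demotions is at most $2+mKp$. Now suppose that the probed agent is negative, that $|N\cap S_j|\le K_j$, and that more than $K_j/2$ of these points lie in the current core. By Lemma~\ref{lem:iso}, each of them is recorded with probability at least $\frac12\cdot\frac1{4K_j}$. These events are disjoint, so a demotion occurs with probability at least $1/16$. Hence
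\[
\frac m{16}\,\E\lambda_j\le2+mKp .
\]
Substituting both bounds into \eqref{eq:stages} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Take $m=O(KJ^2d\log(K/\eps)/\eps^2)$ large enough that $J\sqrt{K\Gamma/m}$ is at most a small constant times $\eps$. One run uses $2mJ$ agents. Choose $h^\star$ with $\eta\le\Delta_\cH+\Gamma/m$, and set $\theta=\eta+\Gamma/m$.

If $K\theta\ge1/4$, then $K\Delta_\cH=\Omega(1)$ and the claimed bound is trivial. Otherwise $p^\star=\sqrt{\theta/K}$ lies between $1/\sqrt{Km}$ and $1/(2K)$. For every $p\in[p^\star/2,p^\star]$, Lemma~\ref{lem:stages} gives
\[
\E\,\Lstr(S_{J+1})=O\big(J\sqrt{K\theta}\big)\le O\big(J\sqrt{K\Delta_\cH}\big)+\eps/6 .
\]

In the realizable case we take $\eta=0$, so $p^\star$ is known. One run and Markov's inequality give the second statement.

In general, one of the $O(\log m)$ values $p=2^{-i}/K$ with $i\ge1$ and $p\ge1/(2\sqrt{Km})$ lies in $[p^\star/2,p^\star]$. Run the procedure $O(\log(1/\delta))$ times for each of these values. With probability $1-\delta/2$, some output has loss at most three times the bound above. Implement each output on $\widetilde O(1/\eps^2)$ fresh agents, so that with probability $1-\delta/2$ all of their losses are estimated within $\eps/4$. Return the output with the smallest estimate.
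\end{proof}

\section{Agnostic Learning}\label{app:agnostic}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}(a)]
Let $\nu$ be the law of the presented point when $\Rand(1/(2K))$ is implemented. By Lemma~\ref{lem:iso}, every $U\subseteq\cX$ has $\nu(U)\ge\Pr(N\cap U\ne\emptyset)/(4K)$. Two hypotheses that agree on $N$ have the same loss on the agent, so
\[
|\Lstr(h)-\Lstr(h')|\le4K\,\nu(h\triangle h').
\]
Let $\alpha=\eps/(24K)$, and fix $h^\star\in\cH$ with $\Lstr(h^\star)\le\Delta_\cH+\eps/3$. Draw $O((d\log(1/\alpha)+\log(1/\delta))/\alpha)$ points from $\nu$, and let $\cH'$ be the cover given by (V3).

The class $\{h\triangle h^\star:h\in\cH\}$ has VC dimension $d$. By (V2), with probability $1-\delta/2$ some $h'\in\cH'$ has $\nu(h'\triangle h^\star)\le2\alpha$, and therefore $\Lstr(h')\le\Delta_\cH+2\eps/3$. Implementing a hypothesis on a fresh agent reveals its loss on her. So we can run Median Elimination on $\cH'$ with accuracy $\eps/3$ and confidence $\delta/2$. The two phases together use at most $(Ck/\eps)^d\log(1/\delta)/\eps^2$ agents.
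\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}(b)]
Let $\tau=(K^2T)^{1/(d+2)}$ and $B=KT/\tau=K^{d/(d+2)}T^{(d+1)/(d+2)}$. If $\tau<2eK$, then $T<2eB$ and there is nothing to prove. Otherwise let $m=d\lfloor\tau/(2e)\rfloor$ and $\gamma=m/(2T)$. Then
\[
d\le m\le d\tau\le\tau^d\le\tau^{d+1}/K=B\le T .
\]

\emph{The learner.} As long as it has explored fewer than $m$ times, the learner explores with probability $\gamma$ in each round. To explore, it implements $\Rand(1/(2K))$ and appends $v_t$ to a stream. The experts $\Exp(I)$ with $I\subseteq[m]$ and $|I|\le d$ read this stream. There are $n\le(em/d)^d\le(\tau/2)^d$ of them. In every other round, Exp3.P selects an expert, the learner implements that expert's current hypothesis, and the loss is returned to Exp3.P. The losses of all arms are fixed before the selection. So the guarantee of Exp3.P applies to these rounds, which we may pad to length $T$ with zero losses.

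\emph{Some expert is good.} Let $g^h_t$ be the hypothesis held at the start of round $t$ by the expert that tracks $h$. Set $a_t(h)=\gamma/(4K)$ if there have been fewer than $m$ explorations and $g^h_t$ disagrees with $h$ somewhere on $N_t$. Otherwise set $a_t(h)=0$. Let $Y_t(h)$ indicate that round $t$ is an exploration and $g^h_t(v_t)\ne h(v_t)$.

By Lemma~\ref{lem:iso}, the assumptions of Lemma~\ref{lem:uniform} hold. Also $\sum_tY_t(h)\le d$ for every $h$. Let $h^\star$ attain $\OPT$. The expected number of rounds with $a_t(h^\star)>0$ is then at most $(4K/\gamma)(2\Lambda+2d)\le16K\Lambda/\gamma$. By Chebyshev's inequality, the number of explorations reaches $m=2\gamma T$ with probability at most $1/(\gamma T)$. So at most $1/\gamma$ rounds, in expectation, come after the $m$th exploration. In all remaining rounds, $g^{h^\star}_t$ has the same loss as $h^\star$. The regret is therefore at most
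\[
m+\frac{16K\Lambda+1}\gamma+O\big(\sqrt{Tn\ln n}\big).
\]
The first term is at most $B$. The second is $O(B\log(KT))$, because $m\ge d\tau/(4e)$. The third is $O(B\sqrt{d2^{-d}\ln\tau})$, because $T\tau^d=B^2$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{The Class and the Agents}

Let $\cX$ be the disjoint union of a point $x^+$, points $o_1,o_2,\dots$, and the spaces $\F_q^d$ for all primes $q$. Let $\cH_d$ consist of the sets $h_A=A\cup\{x^+\}$, where $A$ is an affine hyperplane in one of these spaces.

Consider the standard online learner that accepts $x^+$ and the affine span of the other positive points seen so far. Each of its mistakes raises the dimension of this span, so $\ld(\cH_d)\le d$. The hyperplanes $\sum_ic_iu_i=1$ with $c\in\{1,2\}^d$ shatter the unit vectors of $\F_3^d$. Hence $\vcd(\cH_d)=\ld(\cH_d)=d$.

Let $r=k-1\ge k/2$ and fix a prime $q\ge2r$. Put $V=\F_q^d$, $n=q^d$ and $\rho=1-(1-1/q)^r$. Then
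\[
\frac r{2q}\le\rho\le\frac rq\le\frac12 .
\]
From now on, $A$ is a uniformly random affine hyperplane of $V$.

The original features are chosen independently of everything else. They are uniform on $\{o_1,\dots,o_L\}$ in the PAC setting, and $x_t=o_t$ in the online setting. Each agent also has a list of at most $k$ points, which together with $x$ form her manipulation set. If $x$ is rejected, she moves to the first accepted point on her list, if there is one. We first draw a fresh list and label for each agent, and pass to a fixed graph in Appendix~\ref{app:finish}. We use the following types of agents.
\begin{center}
\begin{tabular}{lcl}
\toprule
Type & Label & List\\
\midrule
$\Pos_A$ & 1 & $r$ i.i.d.\ uniform points of $V$, then $x^+$ if none of them is in $A$\\
$\Pos_0$ & 1 & $r$ i.i.d.\ uniform points of $V$, then $x^+$ independently with probability $1-\rho$\\
$\In_A$ & 0 & $r$ i.i.d.\ uniform points of $A$\\
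$\Out_A$ & 0 & $r$ i.i.d.\ uniform points of $V\setminus A$\\
$\Neg_0$ & 0 & $r$ i.i.d.\ uniform points of $V$\\
\bottomrule
\end{tabular}
\end{center}
For any $h\subseteq\cX$, define
\[
\beta=\frac{|V\setminus h|}n,\qquad
\sigma(A,h)=\frac{|A\setminus h|}n-\frac\beta q,\qquad
\xi(A,h)=\Big(\beta-\frac\beta q-\sigma\Big)^r-\Big(\beta-\frac\beta q\Big)^r .
\]
The probability that $r$ uniform points are all rejected and all outside $A$ is $(\beta-\beta/q-\sigma)^r=(1-\rho)\beta^r+\xi$. So, given that the original feature is rejected, the error probabilities of $h$ are
\begin{equation}\label{eq:errors}
\mathrm{err}(\Pos_A)\ge\rho\beta^r-\xi,\qquad
\mathrm{err}(\Out_A)=1-\beta^r-\frac\xi{1-\rho},\qquad
\mathrm{err}(\Neg_0)=1-\beta^r .
\end{equation}
The first bound is an equality when $x^+\in h$.

\begin{lemma}\label{lem:var}
We always have $|\xi|\le r|\sigma|$. For every fixed $h$, we have $\E_A\sigma^2\le\frac1{4qn}$ and $\E_A\xi^2\le\frac r{2qn}$.
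\end{lemma}
\begin{proof}
Each indicator $\1{u\in A}$ has mean $1/q$ and variance $w=\frac1q(1-\frac1q)$. The affine group is $2$-transitive on $V$, so all pairs of distinct points have the same covariance. Since $|A|$ is constant, this covariance is $-w/(n-1)$. Hence $\E\sigma=0$ and
\[
\E\sigma^2=\frac{w\,\beta(1-\beta)}{n-1}\le\frac{\beta(1-\beta)}{qn}.
\]
Both bases in the definition of $\xi$ lie in $[0,\beta]$, so $|\xi|\le r\beta^{r-1}|\sigma|$. The bound on $\E\xi^2$ now follows from $\beta^{2r-1}(1-\beta)\le1/(2r)$.
\end{proof}

\subsection{Small Optimal Loss}

Define the mixtures
\[
\cD_A=\frac{\Pos_A+\rho\big((1-\frac1q)\Out_A+\frac1q\In_A\big)}{1+\rho},\qquad
\cD_0=\frac{\Pos_0+\rho\,\Neg_0}{1+\rho}.
\]
Under $\cD_A$, the hypothesis $h_A$ errs exactly on the type $\In_A$, whose weight is less than $r/q^2$. Let $\cD'_A$ be $\cD_A$ conditioned on the type not being $\In_A$. Then $\cD'_A$ is realizable by $h_A$. We say that $h$ \emph{finds} $A$ if $|\sigma(A,h)|>1/(8q)$.

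\begin{lemma}\label{lem:loss}
If $h$ does not find $A$, then its loss is at least $r/(12q)$ under both $\cD_A$ and $\cD'_A$. This holds conditionally on each value of the original feature.
\end{lemma}
\begin{proof}
We have $|\xi|\le r/(8q)\le\rho/4$. If the original feature is rejected, then \eqref{eq:errors} gives
\[
\mathrm{err}(\Pos_A)+\rho\,\mathrm{err}(\Out_A)\ge\rho-\frac\xi{1-\rho}\ge\frac\rho2 .
\]
If it is accepted, the left side equals $\rho$. Under either distribution, the loss is at least $\frac{1-1/q}{1+\rho}\ge\frac13$ times the left side. So it is at least $\rho/6\ge r/(12q)$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $d\ge16$ and $q\ge8$. After $T$ agents from $\cD_A$, the output of any learner finds $A$ with probability at most $\frac{T+1}8\,q^{-(d-3)/2}$.
\end{lemma}
\begin{proof}
Fix $A$, an original feature, and an implemented hypothesis $h$. We claim that the laws of $(v,y)$ under $\cD_A$ and $\cD_0$ are within total variation distance $r^2|\sigma(A,h)|$. The label has the same law under both. So we may condition on it, and assume that the original feature is rejected.

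For $y=1$, each point of $V$ is presented with the same probability under both distributions. The probabilities of presenting $x^+$ differ by at most $|\xi|\le r|\sigma|$, and this bounds the distance.

For $y=0$, let $g(b)=\sum_{i=0}^{r-1}b^i$, which is $(r^2/2)$-Lipschitz on $[0,1]$. Under $\cD_0$, each $u\in V\cap h$ is presented with probability $g(\beta)/n$. The rejected fraction of $A$ is $\beta+q\sigma$, and that of $V\setminus A$ is $\beta-\sigma/(1-1/q)$. So under $\cD_A$ the point $u$ is presented with probability
\[
\frac1n\,g(\beta+q\sigma)\quad\text{if }u\in A,\qquad\qquad
\frac1n\,g\Big(\beta-\frac\sigma{1-1/q}\Big)\quad\text{if }u\notin A .
\]
There are at most $n/q$ points of the first kind and at most $n(1-1/q)$ of the second. The absolute differences therefore sum to at most $r^2|\sigma|$. The only other outcome is that the agent stays, so the claim follows.

Now run the learner against $\cD_A$ and against $\cD_0$, with the same coins and the same original features. Couple the observations optimally for as long as the two runs agree. The run against $\cD_0$ has the same law for every $A$, so its hypotheses $h^0_t$ are independent of $A$. By Lemma~\ref{lem:var} and $r\le q/2$, the runs separate with probability at most
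\[
\sum_{t=1}^Tr^2\,\E|\sigma(A,h^0_t)|\le\frac{Tr^2}{2\sqrt{qn}}\le\frac T8\,q^{-(d-3)/2}.
\]
By Chebyshev's inequality, the output of the run against $\cD_0$ finds $A$ with probability at most $16q^{1-d}\le\frac18q^{-(d-3)/2}$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $d\ge16$, $q\ge8$ and $T\le dq^2\ln(q)/(16r)$. After $T$ agents from $\cD'_A$, the output of any learner finds $A$ with probability at most $1/8$.
\end{lemma}
\begin{proof}
Run the learner against $\cD_A$. The event that no agent has type $\In_A$ is independent of $A$. Its probability is at least $(1-r/q^2)^T\ge e^{-2Tr/q^2}\ge q^{-d/8}$. Conditioned on this event, the run is a run against $\cD'_A$. By Lemma~\ref{lem:hide} and $T+1\le dq^3$, the conditional probability of finding $A$ is at most
\[
q^{d/8}\cdot\frac{dq^3}8\,q^{-(d-3)/2}=\frac d8\,q^{9/2-3d/8}\le\frac18 .\qedhere
\]
\end{proof}

\subsection{Excess Loss}

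Let $\cQ_A$ be a mixture of five types. The type $\Neg_0$ has weight $\rho/(4+\rho)$. Each of the following has weight $1/(4+\rho)$: the type $\Pos_A$, a positive agent with an empty list, a positive agent with the list $(x^+)$, and a negative agent with an empty list. Define $\cQ_0$ in the same way, with $\Pos_0$ in place of $\Pos_A$.

If the original feature is accepted, the conditional loss of $h$ under $\cQ_A$ is $(1+\rho)/(4+\rho)$. If it is rejected, then by \eqref{eq:errors} the conditional loss is at least $(1+\rho-\xi)/(4+\rho)$, with equality when $x^+\in h$. Suppose that $h^\star$ accepts $x^+$ and rejects every $o_i$. Then every $h$ satisfies, conditionally on each original feature,
\begin{equation}\label{eq:excess}
\Lstr(h)-\Lstr(h^\star)\ge\frac{\xi(A,h^\star)-|\xi(A,h)|}{4+\rho}.
\end{equation}

\begin{lemma}\label{lem:kl}
Let $T\le qn/(8r)$ and $\theta>0$. After $T$ agents from $\cQ_A$, the output $\hat h$ of any learner satisfies
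\[
\Pr\big(|\xi(A,\hat h)|>\theta\big)\le\frac18+\frac r{2qn\theta^2}.
\]
\end{lemma}
\begin{proof}
Fix $A$, an original feature $x$, and an implemented hypothesis $h$. The laws of $(v,y)$ under $\cQ_0$ and $\cQ_A$ coincide unless $x\notin h$ and $x^+\in h$. In that case they differ only at $(x,1)$ and $(x^+,1)$, by $|\xi|/(4+\rho)$ each. Both outcomes have probability at least $1/(4+\rho)$ under $\cQ_A$. Bounding the KL divergence by the $\chi^2$ divergence, we see that one observation contributes at most $2\xi^2/(4+\rho)\le\xi^2/2$.

Let $P_0$ and $P_1$ be the joint laws of $A$, the learner's coins and the observations, when the agents come from $\cQ_0$ and from $\cQ_A$ respectively. Under $P_0$, the hypotheses $h_t$ and $\hat h$ are independent of $A$. The chain rule and Lemma~\ref{lem:var} give
\[
\mathrm{KL}(P_0\|P_1)\le\frac12\sum_{t=1}^T\E_{P_0}\big[\xi(A,h_t)^2\big]\le\frac{Tr}{4qn}\le\frac1{32}.
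\]
By Pinsker's inequality, $P_0$ and $P_1$ are within total variation distance $1/8$. Under $P_0$, Chebyshev's inequality bounds the probability in question by $r/(2qn\theta^2)$.
\end{proof}

\subsection{Proofs of the Theorems}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:pac-lb}]
We first obtain each conclusion with probability at least $3/4$ for the distributions above. The primes that we choose exist by Bertrand's postulate. In (a) and (c), take $q\in[\frac r{100\eps},\frac r{50\eps}]$. Then $q\ge8r$, provided that $c\le1/800$.

(a) For small enough $c$, the assumption on $T$ implies $T\le dq^2\ln(q)/(16r)$. By Lemmas~\ref{lem:loss} and~\ref{lem:real}, with probability $7/8$ the loss under $\cD'_A$ is at least $r/(12q)>4\eps$.

(b) Take $q\in[\sqrt{r/\eta},2\sqrt{r/\eta}]$, so that again $q\ge8r$. Under $\cD_A$, the loss of $h_A$ is less than $r/q^2\le\eta$. Since $q^2\ge k/(2\eta)$, we have $T\le q^{(d-3)/2}$. By Lemmas~\ref{lem:loss} and~\ref{lem:hide}, with probability $3/4$ the loss of $\hat h$ is at least $r/(12q)\ge\sqrt{r\eta}/24\ge\sqrt{k\eta}/34$.

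(c) We have $qn/(8r)\ge(\frac k{200\eps})^d/(800\eps)\ge T$. Apply Lemma~\ref{lem:kl} with $\theta=\rho/4\ge r/(8q)$. The second term in its bound is at most $32q/n\le1/8$. Also $\xi(A,h_A)=\rho(1-\rho)\ge\rho/2$. By \eqref{eq:excess}, with probability $3/4$ the loss of $\hat h$ under $\cQ_A$ exceeds that of $h_A$ by at least $\rho/18\ge r/(36q)>1.3\eps$.

\emph{Passing to a fixed graph.} After drawing $A$, draw one list and one label for each of $o_1,\dots,o_L$, independently from the relevant mixture. Put an arc from $o_i$ to each point on its list, and let the data distribution be uniform on these $L$ agents. The graph has out-degree at most $k$, and in (a) the distribution is realizable.

The $T$ sampled original features are distinct except with probability $T^2/L$. So, except with this probability, the run can be coupled to coincide with the run analyzed above. Given $A$ and the run, the agents at the unsampled points $o_i$ are still independent draws from the mixture. By Hoeffding's inequality, the losses of $\hat h$ and $h_A$ under the new distribution are within $T/L+L^{-1/4}$ of their losses under the old one, with probability tending to $1$ as $L\to\infty$. All the inequalities above have slack that does not depend on $L$. For large $L$, each conclusion therefore holds with probability at least $2/3$. By averaging, this remains true for some fixed $A$, graph and labels.
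\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online-lb}]
Draw $A$, and then draw $T$ agents with $x_t=o_t$ from $\cD'_A$, $\cD_A$ or $\cQ_A$ respectively. The original features are distinct, so the sequence is consistent with one graph. Each $h_t$ is the output of a learner that has interacted with fewer than $T$ agents. So the calculations in the preceding proof apply to every round.

(a) Let $s=T/d\ge2$ and $\eps=c'\min\{1,\sqrt{k\ln(s)/s}\}$ for a small constant $c'$. Then $k/\eps\ge s^{1/4}$, and so
\[
T\eps^2\le c'^2kd\ln s\le c\,kd\ln(k/\eps).
\]
Hence each round is a mistake with probability $\Omega(\eps)$.

(b) Each round is a mistake with probability at least $\frac34\sqrt{k\eta}/34$, while $h_A$ errs with probability at most $\eta$.

(c) Let $\eps=c\min\{1,(k^d/T)^{1/(d+1)}\}$, so that $T\le(ck/\eps)^d/\eps$. With probability at least $3/4$, the loss of $h_t$ exceeds that of $h_A$ by $\rho/18$ or more. Every hypothesis has loss at least $1/(4+\rho)$, because of the agents with empty lists, and $h_A$ has loss $(1+\rho^2)/(4+\rho)$. So the excess is never below $-\rho^2/4$. Since $\rho\le1/8$, the expected excess in each round is at least $\rho/24-\rho^2/16=\Omega(\eps)$.
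\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Use $\cQ_A$ with $q=2$ and $r=1$, so that $\rho=1/2$. Embed $V$ as $\{0,1\}^d\times\{0\}$, and set $x^+=e_{d+1}$ and $o_i=-i\,e_{d+1}$. Every halfspace of $V$ extends to a halfspace that accepts $x^+$ and rejects all $o_i$, by giving the last coordinate a large weight.

Let $\chi$ equal $1$ on $A$ and $-1$ on $V\setminus A$. For uniform $u\in V$, we have $\E\chi(u)=0$ and $\xi(A,h)=\frac12\E[\chi(u)h(u)]$. Moreover $\chi(u)=\pm(-1)^{s(u)}$, where $s(u)$ is the integer sum of some set of coordinates. We have the identity
\[
(-1)^{s(u)}=1+2\sum_{j=1}^d(-1)^j\,\1{s(u)\ge j}.
\]
Multiplying by $\chi(u)$ and taking expectations shows that $|\E[\chi(u)\1{s(u)\ge j}]|\ge1/(2d)$ for some $j$. So either $\{s\ge j\}$ or its complement extends to a halfspace $h^\star$ with $\xi(A,h^\star)\ge1/(4d)$.

Let $T\le2^{d-2}=qn/(8r)$. By Lemma~\ref{lem:kl}, $|\xi(A,\hat h)|\le1/(8d)$ except with probability $1/8+16d^2/2^d\le1/4$. By \eqref{eq:excess}, the excess loss is then at least $1/(36d)$. We pass to a fixed graph as in the proof of Theorem~\ref{thm:pac-lb}, with $h^\star$ in place of $h_A$.
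\end{proof}

\section{PAC Learning with a Finite Graph Class}\label{app:class}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $p=1/(3k)$, and implement a fresh set $\Rand(p)$ in each round. Fix an agent and a point $u\ne x$. If $u\notin N$, she never presents $u$. If $u\in N$, she presents it with probability at most $p$ and at least $p(1-p)^k\ge2p/3$.

For each unordered pair $\{G,G'\}$ and each $x$ with $N_G[x]\ne N_{G'}[x]$, fix a point $u$ in the symmetric difference of these two sets. Note that $u\ne x$. Define the observable score
\[
s(G,G')=\begin{cases}
0&\text{if }N_G[x]=N_{G'}[x],\\
\1{v=u}/p&\text{if }u\in N_{G'}[x]\setminus N_G[x],\\
2/3-\1{v=u}/p&\text{if }u\in N_G[x]\setminus N_{G'}[x].
\end{cases}
\]
Given the agent, the mean of this score is always at most $1$, and it is at most $0$ if $N_G[x]=N$. Writing $\bar s$ for the overall mean, we obtain
\begin{equation}\label{eq:score}
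\bar s(G,G')\le\Lnb(G),\qquad
\bar s(G,G')+\bar s(G',G)=\tfrac23\,\Pr\big(N_G[x]\ne N_{G'}[x]\big).
\end{equation}

Each score has range $O(k)$ and second moment $O(k)$. Let $\eps'=\eps/7$. By Bernstein's inequality and a union bound, $O(k\log(|\cG|/\delta)/\eps^2)$ agents give empirical means $\hat s$ that are all within $\eps'$ of $\bar s$, with probability $1-\delta/2$.

Let $\hat G$ minimize $\max_{G'}\hat s(G,G')$, and let $G^\dagger$ attain $\Delta_\cG$. By the first part of \eqref{eq:score}, we have $\bar s(G^\dagger,\hat G)\le\Delta_\cG$ and
\[
\bar s(\hat G,G^\dagger)\le\max_{G'}\hat s(G^\dagger,G')+\eps'\le\Delta_\cG+2\eps' .
\]
By the second part, the neighborhoods in $\hat G$ and $G^\dagger$ differ with probability at most $3\Delta_\cG+3\eps'$. Hence $\Lnb(\hat G)\le4\Delta_\cG+3\eps'$.

Finally, let $\hat h\in\cH$ minimize the empirical strategic loss under $\hat G$ on fresh pairs $(x,y)$. The functions $x\mapsto\1{N_{\hat G}[x]\cap h\ne\emptyset}$, for $h\in\cH$, have VC dimension $O(d\log(Kd))$ \citep{cohen}. So $O((d\log(Kd)+\log(1/\delta))/\eps^2)$ agents make $\hat h$ an $\eps'$-optimal hypothesis under $\hat G$, with probability $1-\delta/2$. The loss of any hypothesis under $\hat G$ is within $\Lnb(\hat G)$ of its true loss. Therefore
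\[
\Lstr(\hat h)\le\Delta_\cH+2\Lnb(\hat G)+\eps'\le\Delta_\cH+8\Delta_\cG+\eps .\qedhere
\]
\end{proof}

\end{document}
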